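# On Total Deterministic Specifications in Role Logic over Finite Heaps

Claude

*Autonomous unpublished manuscript*

## Abstract

A specification statement in $\mathrm{RL}^2$, the fragment of role logic equivalent to two-variable logic with counting, constrains a final state without saying how to compute it. We ask what such a statement can compute when every initial state has exactly one final state.

We study this question for finite heaps, in which each object holds a bounded number of references. We show that the final state is defined by fixed $\mathrm{RL}^2$ formulas from the initial state and a bounded number of its objects. It is therefore first-order definable.

If incoming references are bounded too, the statement is implemented by straight-line code that picks some objects and then performs assignments. In this setting it is decidable whether a statement always has exactly one outcome, although it is undecidable whether it always has at least one.

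## 1 Introduction

**Two ways to change the state.** The imperative language of Kuncak and Rinard [15] has assignments, whose right-hand sides are $\mathrm{RL}^2$ formulas, and `spec` statements, which relate the initial and final states by an $\mathrm{RL}^2$ formula. A `spec` statement can block, and it can be nondeterministic. Suppose that it does neither. Can it still do anything that assignments cannot?

**Implicit definitions.** Such a statement is an implicit definition of the final state. Beth's theorem makes first-order implicit definitions explicit, but it fails over finite structures [8, 11]. Andréka and Németi [1] proved that, in two-variable logic without counting, a definition with exactly one solution on all structures can be made explicit. Our question concerns counting and finite structures. There, a solution may be unique only because of the pigeonhole principle, and compactness is unavailable.

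**Contributions.** All our results concern finite states.

1. If each object of the initial state holds boundedly many references, a total deterministic $\mathrm{RL}^2$ specification has an explicit $\mathrm{RL}^2$ definition with finitely many objects as parameters. Its result is thus first-order definable (Theorem 1). Sharing may be unbounded, and the final state is unrestricted.
2. If incoming references are also bounded, the specification has a straight-line implementation that uses assignments and a statement for picking an object (Theorem 9).
3. Under the same two bounds, we can decide whether a specification is total and deterministic, and if so compute an implementation (Theorem 10).
4. Parameters cannot be avoided. First-order definability fails without totality, with a third variable, and with one sequential composition (Section 7).

## 2 Example

Consider circular lists linked by a field $\mathsf{next}$. Let $\mathsf{nx}\,F$ abbreviate the role logic formula $\{\mathsf{next}\land F\}$, which says that the successor of the current object satisfies $F$. Square brackets denote universal quantification. Given sets $A$ and $B$, the specification

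$$[A\Leftrightarrow (X \text{ xor } \mathsf{nx}\,Y)]\ \land\ [B\Leftrightarrow (Y \text{ xor } \mathsf{nx}\,X \text{ xor } \mathsf{nx}\,\mathsf{nx}\,Y)]$$

asks for sets $X$ and $Y$. The constraints form a cyclic system around each list. Nevertheless there is exactly one solution, computed by

```
Y := B xor nx A;
X := A xor nx Y
```

The similar specification $[A\Leftrightarrow(X\text{ xor }\mathsf{nx}\,X)]$ has zero or two solutions on each list. Theorem 10 tells such cases apart and finds the code when it exists.

Next, let $\mathsf{left}$ and $\mathsf{right}$ be injective fields with disjoint ranges, and require every member of $X$ to have two children in $X$. On a finite heap this gives $|X|\ge 2|X|$, so the only solution is $X=\emptyset$. The infinite binary tree has many solutions. Beth's theorem therefore does not apply to the specifications we study.

## 3 Functional Specifications

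### 3.1 Definitions

Structures are finite and nonempty, and predicates are unary or binary. Since $\mathrm{RL}^2$ is equivalent to two-variable logic with counting, $C^2$ [15, Section 4], we use $C^2$ notation.

Fix disjoint finite vocabularies $\sigma$ (the *input*) and $\tau$ (the *output*). An object $x$ *references* $y\ne x$ if $f(x,y)$ holds for some $f\in\sigma$. A pair of distinct objects is an *edge* if one references the other, and is *blank* otherwise. Fix a number $b\ge1$. A *heap* is a $\sigma$-structure in which every object references at most $b$ objects.

A *specification* consists of a $C^2$ precondition $\theta$ over $\sigma$ and a $C^2$ sentence $\varphi$ over $\sigma\cup\tau$. It is *total* if every heap satisfying $\theta$ has at least one expansion satisfying $\varphi$. It is *deterministic* if every such heap has at most one, and *functional* if it is both total and deterministic.

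A *scheme* $\psi$ gives a $C^2$ formula $\psi_R$ for each $R\in\tau$. These formulas use $\sigma$ and finitely many *parameters* $\bar c$, which are unary predicates denoting single objects. Substituting them into $\varphi$ gives a $C^2$ sentence $\varphi[\psi]$.

**Theorem 1.** *For every functional specification there is a scheme $\psi$ such that, on each heap satisfying $\theta$, some choice of parameters makes $\psi$ define the output. Hence, on these heaps, each $R\in\tau$ has the first-order definition $\exists\bar c\,(\varphi[\psi]\land\psi_R)$.*

The proof occupies the rest of this section and the next two.

### 3.2 Normal Form

Fix a functional specification. Form the sentence saying that the input is a heap, that $\varphi$ holds if $\theta$ does, and that all outputs are empty otherwise. Replace its quantified subformulas, innermost first, by new unary output predicates with defining axioms

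$$\forall x\,\big(P(x)\Leftrightarrow\exists^{\ge j}y\,\beta(x,y)\big),\qquad \beta\text{ quantifier-free}.$$

Call the finite models of the result *solutions*. The input of a solution is a heap, and every heap is the input of exactly one solution.

For distinct $x,y$, let $\mathrm{tp}(x,y)$ be their atomic 2-type, which includes both 1-types. Write $\bar e$ for the reverse of a 2-type $e$. Let $k\ge1$ bound the numbers $j$ above.

The *colour* of $x$ consists of its 1-type and, for each $e$, the number of $y$ with $\mathrm{tp}(x,y)=e$, capped at $k$. A colour *saturates* $e$ if this entry is $k$. A structure is a solution exactly when all its colours belong to a certain fixed set.

### 3.3 Blank Pairs

Output relations may hold on blank pairs, but uniqueness limits how.

**Lemma 2.** *There is $t$ such that, in every solution and for all colours $\chi,\chi'$, at most one blank 2-type is realized by $t$ disjoint pairs coloured $(\chi,\chi')$.*

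*Proof.* We begin with an observation. Let $e,e'$ be blank 2-types with the same 1-types at their ends, and let $\mathrm{tp}(x,y)=e$. Suppose that $x$ has more than $k$ pairs of type $e$, that $y$ has more than $k$ pairs of type $\bar e$, and that their colours saturate $e'$ and $\bar e'$ respectively. Then $e=e'$, because changing $\mathrm{tp}(x,y)$ to $e'$ preserves the input and all colours.

Now take $t$ disjoint pairs $(x_i,y_i)$ of blank type $e$, coloured $(\chi,\chi')$. For large $t$, Ramsey's theorem gives a long subsequence on which $\mathrm{tp}(x_i,y_j)$ is a fixed type $e_<$ for $i<j$ and a fixed type $e_>$ for $i>j$. Both are blank, since $s$ objects span at most $bs$ edges.

The observation, applied to indices $i<j$ in the middle of the subsequence, gives $e_<=e_>$. Exchanging $e$ and $e_<$ on the four pairs in $\{x_1,x_2\}\times\{y_1,y_2\}$ preserves the input and all colours, so $e=e_<$. Thus all pairs $(x_i,y_j)$ have type $e$. In particular, $\chi$ saturates $e$ and $\chi'$ saturates $\bar e$.

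The same holds for any other blank type $e'$ with $t$ disjoint pairs of these colours. The observation applied to $(x_1,y_1)$ then gives $e=e'$. ∎

## 4 Unique Labellings of Graphs

This section shows that a labelling that always exists and is always unique can be computed from a bounded neighbourhood.

### 4.1 Stars

Fix a finite set of vertex *labels* and a finite set of edge *types* with an involution $e\mapsto\bar e$. A *graph* is finite and simple. Its vertices have labels and its oriented edges have types. Reversing an edge applies the involution.

A *star* is a label together with a multiset of types. The star of a vertex records its label and the types of the edges leaving it. An *$S$-graph* is a graph whose stars all belong to $S$.

A finite multiset of stars is *balanced* if each type $e$ occurs in it as often as $\bar e$. The stars of any graph form a balanced multiset. A *piece* is a graph in which each vertex is assigned a star with its label, its edge types, and possibly further types.

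**Lemma 3.** *Let $M$ be a nonempty balanced multiset, and let $P$ be a possibly empty piece whose assigned stars occur in $M$. Some graph has a positive multiple of $M$ as its multiset of stars and contains $P$ as a subgraph, with the assigned stars. If $P$ is a forest, the girth can be made arbitrarily large.*

*Proof.* Take an even multiple of $M$ that contains all the stars of $P$. The half-edges not used by $P$ can be paired, $e$ with $\bar e$. This gives a multigraph containing $P$.

Let $g\ge2$, and orient the edges outside $P$. Free groups are residually finite, so there is a finite group $\Gamma$ with one generator for each such edge and no nonempty reduced relation of length at most $g$. Give the edges of $P$ the identity element. For each edge $(u,v)$ with element $a$ and each $\gamma\in\Gamma$, join $(u,\gamma)$ to $(v,\gamma a)$.

The resulting cover is simple and contains $P$. If $P$ is a forest, every cycle of the cover spells a nonempty reduced relation, so its length exceeds $g$. ∎

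The same construction gives every graph a finite cover of arbitrarily large girth.

### 4.2 Views

Suppose now that every label and type has an *input part*, compatibly with the involution. Keeping only these parts turns a graph into its *input graph*. An *$S$-labelling* of an input graph $H$ is an $S$-graph with input $H$.

The *view* of depth $0$ of a vertex $x$ is its input label. Its view of depth $j+1$ consists of that label and the multiset, over all neighbours $y$, of pairs

$$(\text{input type of }(x,y),\ \text{depth-}j\text{ view of }y).$$

Covers preserve views. In graphs of girth greater than $2r+1$, two vertices have equal depth-$r$ views exactly when their input balls of radius $r$ are isomorphic as rooted graphs. To recover the ball from the view, work outward from the root and delete the parent's entry from each multiset.

For a set $W$ of depth-$d$ views, a *$W$-graph* is an input graph whose depth-$d$ views all lie in $W$.

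Let $r\ge1$ and let $\mathcal C$ be a class of input graphs. Consider the $S$-graphs that have girth greater than $2r+1$ and input in $\mathcal C$. We call $S$ *$r$-local on $\mathcal C$* if every rooted isomorphism between input balls of radius $r$ in these graphs preserves the label of the root and the types of its edges. We call $S$ *local* if, for some $r$, it is $r$-local on all input graphs.

### 4.3 From Uniqueness to Locality

**Lemma 4.** *Let $S$ be a finite set of stars and $W$ a set of depth-$d$ views. Suppose that every input graph has at most one $S$-labelling, and that every $W$-graph has one. Then $S$ is $r$-local on $W$-graphs for some $r\ge d$.*

*Proof.* A *switch* takes disjoint edges $(u,v)$ and $(u',v')$ of the same input type, where $(u,v')$ and $(u',v)$ are non-edges. It replaces the first two pairs by the last two, keeping the input type.

*A switch has bounded effect.* Let $H,H'$ differ by a switch and have $S$-labellings $G,G'$. At each of $u,v,u',v'$, identify the removed half-edge with the added one. Every vertex then has a *double star*, consisting of its pair of labels in $G,G'$ and the multiset of pairs of types on its half-edges. Call a vertex, and its double star, *changed* if one of these pairs has unequal components.

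There are finitely many double stars. Their multiset is balanced apart from four half-edges, so its vector of imbalances has finitely many possible values. Suppose that the number of changed vertices were unbounded over all such $H,H'$. Choose a sequence of examples with the same imbalances and strictly increasing numbers of changed vertices.

By Dickson's lemma, the multiset of some example is contained in that of a later one. Their difference is balanced and contains a changed double star. Lemma 3 realizes it by a graph, whose two projections are different $S$-labellings of one input graph. This is a contradiction. Hence a switch changes fewer than $q$ vertices, for some constant $q\ge1$.

Let $D$ be a connected component of the subgraph of $H$ induced by the changed vertices. If $D$ avoids $u,v,u',v'$, then $G$ and $G'$ agree on all edges leaving $D$. Using $G'$ on $D$ and $G$ elsewhere would then give a second labelling of $H$. So every changed vertex lies at distance less than $q$ from $\{u,v,u',v'\}$.

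*Exchanging two balls.* Put $r=q+d+1$. Take two $W$-graphs of girth greater than $2r+1$, and an isomorphism $h$ from the $r$-ball around $x$ in the first to the $r$-ball around $x'$ in the second. Work in their disjoint union. One at a time, switch each edge $(u,v)$ leading from distance $q$ to distance $q+1$ from $x$ with the edge $(hu,hv)$.

Initially, $u$ and $hu$ have equal depth-$d$ views, as do $v$ and $hv$. By induction on depth, no switch alters any view of depth at most $d$. Every intermediate graph is therefore a $W$-graph and has a labelling. Each switch occurs at distance at least $q$ from $x$, so $x$ is never changed.

Finally, exchange $y$ and $hy$ for all $y$ in the $q$-ball around $x$, and fix all other vertices. This map is an isomorphism from the initial graph to the final one. By uniqueness it preserves labellings. Hence $h$ preserves the label of $x$ and the types of its edges. ∎

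## 5 Definability of Functional Specifications

We return to the solutions of Section 3.2. In this section, edge types are the non-blank 2-types.

### 5.1 Frames

A *label over* a finite set $B$ consists of a colour and a 2-type to each element of $B$. Its input part consists of the input 1-type and the input 2-types. We consider only stars whose 2-types all begin with the 1-type of the label.

Let $B$ be a structure, $G$ a graph with labels over $B$, and $\delta$ a map from pairs of colours to blank 2-types. When these data agree on 1-types and reversal, they define a structure $B\oplus G$ on the disjoint union:

- Pairs inside $B$ and edges of $G$ keep their types.
- Pairs between $G$ and $B$ take their types from the labels.
- The remaining pairs take their types from $\delta$, applied to the colours in their labels.

Call $G$ *valid* if $B\oplus G$ is a solution in which each vertex of $G$ has the colour stated in its label.

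Let $S$ be a finite nonempty set of stars of maximum degree $\Delta$. An $S$-graph is *rich* if each star of $S$ occurs in it at least $k+\Delta+1$ times. We call $(B,S,\delta)$ a *frame* if some rich $S$-graph is valid.

**Lemma 5.** *In a frame, every rich $S$-graph is valid, and every input graph has at most one $S$-labelling.*

*Proof.* In a rich graph $G$, each vertex has at least $k$ non-neighbours with each label of $S$. Its colour in $B\oplus G$ therefore depends only on its star. The colours of elements of $B$ are also the same for all rich $G$. This proves the first claim.

Given two labellings of one input graph, add the same rich graph to both. Since the values of $\delta$ are blank, we obtain two solutions with the same input. They coincide, and the labellings can be read off from them. ∎

Lemma 4 also needs labellings to exist, which a frame does not guarantee. We use totality to obtain a second frame that does, and then compare the two.

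**Lemma 6.** *If $(B,S,\delta)$ is a frame, then $S$ is local.*

*Proof.* For $d\ge1$, let $W_d$ be the set of depth-$d$ views that occur in $S$-graphs. Let $H_{d,n}$ be the disjoint union of $n$ copies of each $W_d$-graph with at most $n$ vertices. Attach it to the input of $B$ as its labels prescribe, leaving all other pairs blank.

The result is a heap. The new objects have the input stars of $S$, so they hold at most $b$ references. No element of $B$ references a new object, since otherwise a large rich $S$-graph would violate the bound $b$.

The solution on this heap is unique, so it is invariant under permutations of the copies. For large $n$, every blank pair in $H_{d,n}$ has $t$ disjoint images. By Lemma 2, its type is a function $\delta'$ of its colours. Every star that occurs does so at least $n$ times. The solution thus yields a frame $(B',S',\delta')$, where $B'$ has the same input as $B$ and $S'$ is the set of stars occurring on $H_{d,n}$.

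Only finitely many such triples are possible, because all degrees are at most $\Delta$. For each $d$, choose a triple that occurs for infinitely many $n$. Fix a triple chosen for infinitely many $d$, and call those $d$ *good*. For good $d$:

1. every $W_d$-graph has an $S'$-labelling, which is unique by Lemma 5;
2. every star of $S'$ occurs in the labelling of some $W_d$-graph.

Fix a good $d$. By Lemma 4, $S'$ is $r$-local on $W_d$-graphs for some $r\ge d$. Then choose a good $d'\ge r$.

Let $G$ be any $S$-graph of girth greater than $2r+1$. Add further $S$-graphs of such girth until $G$ is rich and every view in $W_r$ occurs at least $k+\Delta+1$ times. The input of $G$ is a $W_d$-graph, so it has an $S'$-labelling $G'$.

We claim that $G'$ is rich. By (2), each $s\in S'$ occurs at a vertex $y$ of a labelled $W_{d'}$-graph. Passing to a cover, we may assume girth greater than $2r+1$. Since $d'\ge r\ge d$, this is also a $W_d$-graph, and the depth-$r$ view of $y$ belongs to $W_r$. By $r$-locality, every vertex of $G'$ with that view has star $s$. This proves the claim.

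Now $B\oplus G$ and $B'\oplus G'$ are solutions with the same input, so $G=G'$. Thus every $S$-graph of girth greater than $2r+1$ is an $S'$-labelled $W_d$-graph, and $S$ is local. ∎

### 5.2 Isolating the Exceptional Objects

Fix an infinite sequence of solutions $A_n$. Call a quantity *rare* if it is constant in $n$, and *abundant* if it is strictly increasing. Applied to a colour or label, these words refer to its number of occurrences. We pass to subsequences freely, so each of the finitely many quantities below is rare or abundant.

Let $K_n$ consist of:

- the objects of rare colours;
- for each pair of colours and each blank type without $t$ disjoint pairs of those colours, the endpoints of a maximal disjoint family of such pairs;
- the objects joined by edges to more than half of some abundant colour class.

The size of $K_n$ is bounded. For the last item, a class $X$ holds at most $b|X|$ references, and each such object receives more than $|X|/2-b$ of them. We identify all the $K_n$ with one set $K$, with a fixed substructure and fixed colours.

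By Lemma 2, the type of a blank pair outside $K$ is a function $\delta$ of its colours. We may take $\delta$ independent of $n$. For large $n$, every object outside $K$ has at least $k$ blank partners outside $K$ of each abundant colour. Let $G_n$ be the graph of edges on $A_n\setminus K$, with labels over $K$.

Consider a star whose label has colour $\chi$. Collect its edge types, the types in its label, and $k$ copies of $\delta(\chi,\chi')$ for each abundant $\chi'$. The star *fits* if these counts, capped at $k$, are those of $\chi$. For large $n$, all stars of $G_n$ fit. Adding edges of a type saturated by $\chi$ preserves fitting.

A star is *admissible* if it fits and its label is abundant. It is *recurrent* if it occurs in a balanced multiset of admissible stars. Its *shape* is the star obtained by capping all multiplicities at $k+1$.

The vertices of $G_n$ with rare shapes form a set of constant size. We identify these sets with one set $L$, whose members have fixed shapes.

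**Lemma 7.**

*(a) Whether a star is recurrent depends only on its shape.*

*(b) Every vertex of $G_n$ outside $L$ has a recurrent star.*

*(c) If $y\in L$ has abundantly many edges of types $e$ and $e'$, then some recurrent star has more than $k$ edges of each.*

*(d) Every finite set of recurrent stars is contained in a local set that is the support of a balanced multiset.*

*Proof.* (a) Let $s$ be recurrent and let $s'$ have the same shape. Take a balanced multiset of admissible stars with many copies of $s$, and replace one copy by $s'$. Restore the total of each type by adding or removing single edges at distinct other copies of $s$. The affected multiplicities start above $k$, so all stars remain admissible.

(b), (c) For each abundant shape and each type, consider the total excess of that type over $k+1$ at vertices of that shape. We may assume that these totals are nondecreasing in $n$, as are the multiplicities at each $y\in L$. Take $n'$ much larger than $n$, and build a multiset as follows.

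- For each abundant shape, take as many copies as $G_{n'}$ has in excess of $G_n$.
- Add the increase in the excess edges of that shape to one of these copies.
- For each $y\in L$, add the increase in its edges to a copy of an abundant shape with the colour of $y$.

The shape in the last step exists because the colour of $y$ is abundant. This colour saturates the types being added, so all resulting stars are admissible.

The total of each type is its total in $G_{n'}$ minus its total in $G_n$. The multiset is therefore balanced. It contains an unmodified copy of every abundant shape, which with (a) proves (b). The stars made in the last step prove (c).

(d) Assume that the set is nonempty. Add together balanced multisets witnessing recurrence, and let $S$ be the support of the sum. Lemma 3 gives a rich $S$-graph $G$. Take $B=A_n$ for large $n$, and extend the labels from $K$ to $B$ using $\delta$. This adds no input information, because the new types are blank.

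In $B\oplus G$, the vertices of $G$ have their stated colours because their stars fit. Objects of $B\setminus K$ gain only pairs with types given by $\delta$, which they already saturate. Objects of $K$ gain only pairs prescribed by abundant labels, which they also saturate. So $(B,S,\delta)$ is a frame, and Lemma 6 applies. ∎

### 5.3 Defining the Output

**Lemma 8.** *Every infinite sequence of solutions has an infinite subsequence on which a single scheme, with suitable parameters, defines the output.*

*Proof.* Continue with the notation above. Let $P$ consist of $K$, $L$, and the neighbours in $G_n$ of each $y\in L$ along types that are rare at $y$. This set has bounded size, so we may assume that its substructure and colours are fixed. Its elements are the parameters.

Let $E$ be the number of edge types. For vertices of any of the graphs $G_n$, define equivalences as follows.

- $x\equiv_0x'$ if their input labels agree, and they are the same parameter or neither is a parameter.
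- $x\equiv_{j+1}x'$ if $x\equiv_jx'$ and they have equally many neighbours of each input edge type and $\equiv_j$-class, with counts capped at $kE+1$.

Each $\equiv_j$ has finitely many classes, all definable in $C^2$ from the input and the parameters.

As in Lemma 4, a double star has a pair of labels and a multiset of pairs of types, called its *entries*. The components of each pair have equal input parts. Call a double star *usable* if both projections are recurrent and its degree is at most $\Delta_0=(k+1)E^2+1$.

**Claim 1.** *Let $x,x'\notin L$ and $x\equiv_{j+1}x'$. There is a usable double star with the labels of $x,x'$ in which every entry is $(\mathrm{tp}(x,y),\mathrm{tp}(x',y'))$ for neighbours $y\equiv_jy'$. We may prescribe one such entry, provided its input types agree.*

Group the neighbours by input edge type and $\equiv_j$-class. If corresponding groups differ in size, the smaller one has more than $k$ edges of some type. Repeat such an edge until the sizes agree. Match corresponding groups bijectively, respecting the prescribed pair, and cap the multiplicity of each entry at $k+1$. These operations preserve both shapes. Parts (a) and (b) of Lemma 7 give the claim.

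Call every entry *$0$-extendable*. Call $(e,e')$ *$(j+1)$-extendable* if some usable double star has an entry $(\bar e,\bar e')$ and all its other entries are $j$-extendable.

If $e$ occurs in a recurrent star, then by balance so does $\bar e$. Pairing the shape of that second star with itself shows, by induction, that $(e,e)$ is $j$-extendable for every $j$.

**Claim 2.** *Let $(x,y)$ and $(x',y')$ be edges of the same input type, with $x,x'\notin L$, $x\equiv_jx'$ and $y\equiv_jy'$. Then their pair of types $(e,e')$ is $j$-extendable.*

We use induction on $j$. By the preceding remark we may assume $j\ge1$ and $e\ne e'$.

If $y\notin L$, apply Claim 1 at $y,y'$, prescribing the entry that leads back to $x,x'$. The other entries are $(j-1)$-extendable by induction.

If $y\in L$, then $y'=y$. Neither $x$ nor $x'$ is a parameter, since otherwise $x=x'$ and $e=e'$. Hence $\bar e$ and $\bar e'$ are abundant at $y$. Take the shape of the star from Lemma 7(c), pair it with itself, and add the entry $(\bar e,\bar e')$. Both projections keep their shape, and all other entries have equal components. This proves Claim 2.

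Apply Lemma 7(d) to the recurrent stars of degree at most $\Delta_0$, obtaining an $r$-local set $S$. Suppose that $x,x'\notin L$ and $x\equiv_{r+1}x'$. The two claims give a usable double star with their labels, all of whose entries are $r$-extendable. Unfold it into a tree of depth $r$ with a usable double star assigned to every vertex.

The two projections are pieces with the same input tree. By Lemma 3, each is the $r$-ball around its root in an $S$-graph of girth greater than $2r+1$. Locality shows that $x$ and $x'$ have the same label. By prescribing an entry, we also obtain $\mathrm{tp}(x,y)=\mathrm{tp}(x',y')$ whenever these edges have equal input types and $y\equiv_ry'$.

Labels on $L$ and types inside $K\cup L$ are fixed. Labels determine 1-types and the types of pairs with one end in $K$. Through $\delta$, they also determine the types of blank pairs outside $K$.

Regard each element of $K$ as a class of its own. Then all output facts about a pair depend only on its input type and the $\equiv_{r+1}$-classes of its members. A finite disjunction over these data is the required scheme. ∎

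**Proof of Theorem 1.** Enumerate all schemes. If no finite set of them covers all solutions, choose $A_n$ on which the first $n$ schemes fail for every choice of parameters. This contradicts Lemma 8.

So finitely many schemes $\psi^1,\dots,\psi^p$ suffice. Combine them into one scheme that follows the first $\psi^i$ for which $\varphi[\psi^i]$ holds. By determinism, any such $\psi^i$ defines the output. ∎

## 6 Applications to Heaps of Bounded Degree

In this section the precondition bounds the *degree*, meaning the number of edges at each object. This holds for the client-server invariant of [15], and for roles that list all incoming and outgoing references of an object [13].

### 6.1 Straight-Line Implementations

Theorem 1 leaves a search for parameters. We now remove that search. The statement `c := any F` sets $c$ to an arbitrary object satisfying $F$, or to an arbitrary object if none does. It never blocks, and its meaning is expressible in $\mathrm{RL}^2$.

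**Theorem 9.** *Let a functional specification have a precondition that bounds the degree. There is a program consisting of finitely many `any` statements followed by $\mathrm{RL}^2$ assignments such that, on heaps satisfying $\theta$, every run computes the output.*

*Proof.* We use a standard form of Hanf locality. Regard structures as graphs labelled by 1-types and 2-types. For bounded degree and a fixed $C^2$ formula, there are $d,m\ge1$ such that its truth at $(x,y)$ depends only on:

- the atomic type of $(x,y)$;
- the depth-$d$ views of $x$ and $y$;
- the *census*, which gives the number of objects with each depth-$d$ view, capped at $m$.

This follows by induction on formulas. The neighbours of $x$ are counted by its view, and its non-neighbours by subtraction from the census.

Fix an infinite program $c_1:=\mathsf{any}\,F_1;\ c_2:=\mathsf{any}\,F_2;\ \dots$ in which $F_i$ mentions only $\sigma$ and earlier $c_j$. Arrange that every $C^2$ formula $F(x)$ over $\sigma$ and the $c_j$ occurs as some $F_i$. If finitely many schemes over the $c_j$ cover all runs on all heaps satisfying $\theta$, combine them as before, truncate the program, and assign the outputs.

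Otherwise, choose heaps $A_n\models\theta$ with runs on which the first $n$ schemes fail. Take $\psi$ and suitable parameters in $A_n$ from Theorem 1. After passing to a subsequence, each parameter either always equals one fixed $c_i$, or eventually differs from each fixed $c_i$. Treat parameters of the first kind as part of the heap, and call the others $\bar z$. A view is *marked* if it records $\bar z$, and *plain* if it does not.

Choose $d,m$ for $\theta$, $\varphi[\psi]$ and all the $\psi_R$. We may assume that the marked census is constant and that every plain depth-$d$ view is rare or abundant.

The objects within distance $2d$ of an object with a rare view form a set of bounded size, defined by a $C^2$ formula $V$. The program picks $c_{i_1}$ from $V$, then $c_{i_2}$ from $V\land\neg c_{i_1}$, and so on. A fixed finite set of the $c_i$ therefore exhausts $V$. Hence, for large $n$, all objects within distance $2d$ of $\bar z$ have abundant plain views.

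Regard a plain depth-$d$ view as a star. Its label is the depth-$(d-1)$ view, and each edge type records the 2-type and the depth-$(d-1)$ views of both ends. In any graph built from these stars, each vertex has its assigned view, by induction on depth. The difference between the star multisets of two members of the sequence is balanced, and its support is exactly the set of abundant views.

Lemma 3 now gives a structure $C$ with only abundant views that contains a copy of the radius-$2d$ neighbourhood of $\bar z$ in $A_n$. Let $\bar z'$ be the copy of $\bar z$, and let $A'$ be the disjoint union of $A_n$ and $C$.

For large $n$, the structures $(A_n,\bar z)$ and $(A',\bar z)$ have the same census, since $C$ adds only abundant views. So does $(A',\bar z')$, because moving the marks exchanges the views of the objects within distance $d$ of $\bar z$ with those of their copies. Thus $A'$ is a heap satisfying $\theta$, and $\varphi[\psi]$ holds under both markings. By determinism, both markings give the same output.

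For $x,y\in A_n$, it follows that $\psi_R(x,y)$ has the same value in $(A_n,\bar z)$, $(A',\bar z)$ and $(A',\bar z')$. In the last structure, $x$ and $y$ have their plain views. The output on $A_n$ is therefore a fixed function of atomic types and plain views. This function is a scheme over the $c_i$ that succeeds for all large $n$ in the subsequence, a contradiction. ∎

### 6.2 Deciding Functionality

**Theorem 10.** *Given a specification whose precondition includes a degree bound, it is decidable whether the specification is functional. If it is, a program as in Theorem 9 can be computed.*

*Proof.* Finite satisfiability of $C^2$ is decidable [7]. First test determinism, using two copies of $\tau$. If the test succeeds, run two searches in parallel.

The first search enumerates heaps satisfying $\theta$ and looks for one without an output. The second enumerates programs of the stated form and looks for one whose runs all satisfy $\varphi$. For a given program, this is the finite validity of a $C^2$ sentence.

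If the specification is not total, only the first search succeeds. If it is total, only the second can succeed, and it does by Theorem 9. ∎

Totality alone is undecidable, by an argument in the style of [14]. Let $\theta$ say that $f$ and $g$ are permutations, and that the objects carry Wang tiles matching horizontally along $f$ and vertically along $g$. Let $\varphi$ require singleton outputs marking $x$, $f(x)$, $g(x)$, $f(g(x))$ and $g(f(x))$, with the last two distinct.

Totality fails exactly when some finite tiled structure has commuting $f$ and $g$. This happens exactly when the tiles admit a doubly periodic tiling, which is undecidable [9].

### 6.3 Inverting Assignments

**Corollary 11.** *Let $\theta$ bound the degree. If a sequence of $\mathrm{RL}^2$ assignments maps the heaps satisfying $\theta$ injectively to heaps satisfying $\theta$, then a program as in Theorem 9 computes its inverse.*

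*Proof.* On each fixed finite universe, the injection is a bijection. By substitution, one $C^2$ sentence says that the output is a heap satisfying $\theta$ that the assignments map to the input. This specification is functional. ∎

## 7 Limits of the Results

**Parameters are necessary.** Let $\theta$ say that there are six objects, and that five symmetric relations are perfect matchings partitioning their pairs. All objects have the same number of partners of each 2-type, so they satisfy the same $C^2$ formulas.

These structures are nevertheless rigid. A nontrivial automorphism has no fixed point, so some power $\pi$ of it has order 2 or 3. Order 3 would put $\{x,\pi x\}$ and $\{\pi x,\pi^2x\}$ in one matching. Order 2 would fix an edge in each of the five matchings, although there are only three edges $\{x,\pi x\}$.

Choose a representative on $\{1,\dots,6\}$ for each isomorphism class. Let $\varphi$ say that singletons $U_1,\dots,U_6$ describe an isomorphism with one of the representatives. This specification is functional, but $U_1$ has no $C^2$ definition without parameters. Since $\theta$ has no infinite models, the theorem of [1] does not extend unchanged to counting.

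**Totality is necessary.** Let $\mathsf{left}$ and $\mathsf{right}$ be injective partial functions with the same domain and disjoint ranges. Require leaves to satisfy $X$, and every other object to disagree on $X$ with both children.

The set where two solutions differ contains no leaves and is closed under both functions. It is empty by the count in Section 2, so the specification is deterministic. On perfect binary trees, $X$ is the set of objects of even height. Consecutive objects in the middle of a long leftmost path have isomorphic neighbourhoods. By Gaifman locality [16], $X$ is not first-order definable.

**A third variable is too much.** To the previous example add a permutation $\mathsf{next}$ that preserves leaves, and the three-variable precondition

$$\mathsf{next}(\mathsf{left}\,v)=\mathsf{right}\,v,\qquad \mathsf{next}(\mathsf{right}\,v)=\mathsf{left}(\mathsf{next}\,v)$$

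for non-leaves $v$. The children of a non-leaf $\mathsf{next}$-cycle form one cycle of twice the length. Height is therefore well defined, and the specification becomes functional. The same locality argument applies to perfect trees whose levels are closed into cycles.

**Sequential composition is too much.** Let one `spec` statement set a relation to any matching that misses at most one object. Let a second record whether the matching is perfect and then clear it. Their composition is total and deterministic. It computes the parity of the universe, which is not first-order definable.

## 8 Related Work

The specification language and its equivalence with $C^2$ are due to Kuncak and Rinard [15]. They check a given implementation against a specification, over a fixed countable universe. We work over finite universes and derive the implementation.

The closest result is the weak Beth theorem of Andréka and Németi [1]. It allows arbitrary binary relations, but it has no counting and assumes existence and uniqueness on infinite structures as well. We borrow their idea of evaluating a definition on a symmetric structure and transferring the result by uniqueness. They also exchange 2-types to contradict uniqueness, as we do in Lemma 2.

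Other neighbouring results are negative. The weak Beth property fails for each finite number of variables from three on (see [1]). It fails for the fluted fragment, also over finite structures [5]. The ordinary Beth property fails over finite structures for description logics with inverse and functional roles [4], and our example without totality is of that kind. Separating $C^2$ formulas by counting-free two-variable formulas is undecidable [12]. We know of no earlier version of Theorems 1, 9 or 10.

Exceptional objects and linear constraints on stars come from the decision procedures for $C^2$ [7, 18]. Views and covers go back to Angluin [2], and Otto [17] uses covers of large girth to prove definability theorems over finite structures. Edge switches appear in [6]. The rigid six-element structure is known from the study of $C^2$ equivalence [10].

Lemma 4 resembles the theorem that pre-injective, post-surjective cellular automata are reversible [3]. That proof also bounds the effect of one local change. Here the bound must come from uniqueness on finite graphs alone, which is why we subtract multisets of stars.

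## 9 Conclusions

Over finite heaps, a total deterministic $\mathrm{RL}^2$ specification computes only first-order properties of its initial state. In particular, it cannot compute reachability or parity. When the degree is bounded, such specifications can be recognized and compiled into straight-line code.

Our proofs give no complexity bound for this compilation. They also leave open whether Theorem 1 holds for arbitrary finite input relations, and whether Theorems 9 and 10 hold with unbounded sharing.
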